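# Conditioned Poisson distributions and uniform approximation by discrete Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent Poisson counts, conditioned on fixed linear constraints that their means also satisfy, are asymptotically normal. This paper asks how large the means must be when the constraints and the number of cells are arbitrary, and the normal is replaced by a discrete Gaussian on the same lattice. For integer means $\lambda_i$, the worst total variation error has exact order $\min\{1,(\sum_i1/\lambda_i)^{1/2}\}$. If all means equal an integer $m$, and the constraints fix the total and leave $s$ degrees of freedom, the worst error over all numbers of cells has exact order $\min\{1,\sqrt{s/m}\}$. Both upper bounds follow from a relative error bound for events that are not too rare, which covers noninteger means at a cost depending on their distance from the lattice. For means at least one, a companion inequality controls the whole upper tail of the deviance.

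*Keywords:* Poisson counts, exact conditional tests, log-linear models, discrete Gaussian, Poisson summation.

## 1. Introduction

Hartigan, Pollard and Tatikonda (2011), HPT for short, traced the second moment bound behind the theorem of Achlioptas and Naor (2005) on chromatic numbers to a familiar statistical principle: Poisson counts under linear constraints behave like conditioned normals. Their version of the principle refines a limit theorem of Haberman (1974). It allows general constraints, but holds them fixed while the means grow at a common rate.

More precisely, let $Y_1,\dots,Y_q$ be independent Poisson variables with means $\lambda_i\ge1$. Let $\mathcal L$ be a subspace of dimension $s\ge1$, spanned by integer vectors $V_1,\dots,V_s$, with $\mathbb P\{Y\in\lambda+\mathcal L\}>0$. Put $D=\operatorname{diag}(\lambda_i^{1/2})$ and $X=D^{-1}(Y-\lambda)$, and write $\mathbb Q$ for the distribution of $X$ given $Y\in\lambda+\mathcal L$. With $\lambda$ equal to the fitted values, this is the null distribution for an exact test in a log-linear model. It lives on
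$$\mathcal X:=\{D^{-1}(y-\lambda):y\in\mathbb Z^q\cap(\lambda+\mathcal L)\},$$
a translate of the lattice $L:=D^{-1}(\mathbb Z^q\cap\mathcal L)$ within $\mathcal V:=D^{-1}\mathcal L$. Haberman's limit is the standard normal distribution on $\mathcal V$.

How large must the means be for an approximation to hold for *every* $\mathcal L$? The continuous normal cannot serve. If $\lambda\in\mathbb Z^2$ and $\mathcal L$ is spanned by $(N,N+1)$, then $\mathbb Q\{0\}\to1$ as $N\to\infty$. The natural substitute is the discrete Gaussian,
$$\mathbb G\{x\}\propto\exp(-|x|^2/2)\qquad\text{for }x\in\mathcal X .$$

In this paper we answer the question for $\mathbb G$. Define
$$\eta:=\sum\nolimits_i1/\lambda_i,\qquad\lambda_*:=\min\nolimits_i\lambda_i,\qquad d:=\min\{|x|:x\in\mathcal X\}.$$
Throughout, $C$ and $c$ are positive absolute constants whose values may change, and the constants implied by $O(\cdot)$ and $\asymp$ are absolute. For every vector of integer means,
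$$\sup\nolimits_{\mathcal L}\|\mathbb Q-\mathbb G\|_{TV}\asymp\min(1,\sqrt\eta).\tag{1}$$
If all the means equal an integer $m$, then
$$\sup\|\mathbb Q-\mathbb G\|_{TV}\asymp\min(1,\sqrt{s/m}),\tag{2}$$
where the supremum runs over all $q$ and all $s$-dimensional $\mathcal L$ that fix the total count.

The upper bounds come from Theorem 5, which does not require integer means. It implies, for every nonempty $B\subseteq\mathcal X$, that
$$\left|\frac{\mathbb QB}{\mathbb GB}-1\right|\le C\left(\sqrt{p\eta}+\sqrt{p^3/\lambda_*}\right),\qquad p=1+\frac{d^2}2+\log\frac1{\mathbb GB},\tag{3}$$
whenever the quantity in parentheses is at most $c$. Neither term can be improved in general. Without any such smallness condition, Theorem 11 gives a $\chi^2_s$-type bound for exponential moments of the deviance.

The closest earlier results restrict the constraints. For the multinomial with sample size $n$ and comparable cell probabilities, Ouimet (2021), improving on Carter (2002), obtained the rate $q/\sqrt n$, which is the order of $\sqrt\eta$. Thus (1) says that no constraints through integer means make that rate worse. Takayama, Kuriki and Takemura (2018) treated a general but fixed constraint matrix. Barvinok and Hartigan (2010) proved related local limit theorems in growing dimension, under metric and arithmetic conditions on the matrix. For the deviance, Agrawal (2020) bounded exponential moments in the multinomial case. Oikonomou and Grünwald (2016) gave explicit entropy concentration bounds for constraints imposed up to a tolerance.

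Section 2 collects facts about Poisson probabilities and lattice sums. Section 3 explains why skewness has only a second-order effect on every lattice, and states the key inequality, Lemma 4. Section 4 proves the upper bounds and a quantitative form of Haberman's theorem. Section 5 proves the lower bounds. Section 6 treats the extreme tails and returns to the tables of HPT. The proof of Lemma 4, which uses the solution of the Kadison–Singer problem, occupies Section 7.

## 2. Facts about the Poisson distribution and lattice sums

We use the same symbol for a probability and its expectation. In any dimension, write $\gamma(x)=\exp(-|x|^2/2)$. For a function $g$ and a countable set $S$, write $g(S)=\sum_{x\in S}g(x)$.

Let $\Psi=\Gamma'/\Gamma$. For a single mean $\lambda\ge1$ put $a=\lambda^{-1/2}$ and $y=\lambda+x\sqrt\lambda$. Define $f(x)=0$ if $y<0$, and otherwise
$$f(x)=\frac{\Gamma(\lambda+1)}{\Gamma(y+1)}\,e^{(y-\lambda)\Psi(\lambda+1)} .$$
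If $W$ is Poisson$(\lambda)$ and $y$ is an integer, then
$$\mathbb P\{W=y\}=\frac{\lambda^\lambda e^{-\lambda}}{\Gamma(\lambda+1)}\,e^{-\ell x}f(x),\qquad\ell:=\sqrt\lambda\,\bigl(\Psi(\lambda+1)-\log\lambda\bigr).\tag{4}$$
The standard bounds $\log\lambda<\Psi(\lambda+1)<\log\lambda+1/(2\lambda)$ give $0<\ell<a/2$.

**Lemma 1.**

(i) *If $|ax|\le1/2$ then $r(x):=\log(f(x)/\gamma(x))=ax^3/6+O(a^2(x^2+x^4))$.*

(ii) *For all $x$, both $f(x)$ and $\gamma(x)$ are at most $\exp\bigl(-\tfrac16\min(x^2,|x|/a)\bigr)\le e^{(1-|x|)/6}$.*

*Proof.* The function $-\log f$ and its derivative vanish at $0$. Its second derivative, $\lambda\sum_{j\ge1}(y+j)^{-2}$, lies between $\lambda/(y+1)$ and $\lambda/y$. It therefore equals $1-ax+O(a^2(1+x^2))$ for $|ax|\le1/2$, is at least $1/3$ for $|ax|\le1$, and is positive for all $y\ge0$. Integrate twice. ∎

In Lemmas 2, 3 and 4, $L$ may be any lattice in $\mathbb R^q$, of any rank $s$, with linear span $\mathcal V$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. The *leverages*
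$$w_i:=\Pi_{ii}=\sup\{x_i^2/|x|^2:0\ne x\in\mathcal V\}$$
lie in $[0,1]$ and sum to $s$. Write $\hat g(\omega)=\int g(x)e^{\mathrm i\omega x}dx$.

The next lemma is standard. The method is that of Banaszczyk (1993), and the determinant bound in (iii) is known as the Ball–Barthe inequality.

**Lemma 2.** *Let $z\in\mathbb R^q$.*

(i) *Suppose $g_i$ and $\bar g_i$ are continuous functions that, together with their Fourier transforms, are bounded by multiples of $1/(1+x^2)$. If $|\hat g_i|\le\hat{\bar g}_i$ for each $i$, then*
$$\Bigl|\sum\nolimits_{x\in z+L}\prod\nolimits_ig_i(x_i)\Bigr|\le\sum\nolimits_{x\in L}\prod\nolimits_i\bar g_i(x_i).$$

(ii) $\gamma(z)\gamma(L)\le\gamma(z+L)\le\gamma(L)$.

(iii) *If $0<u_i\le1$ then $\sum_{x\in L}\exp(-\tfrac12\sum_iu_ix_i^2)\le\gamma(L)\prod_iu_i^{-w_i/2}$.*

*Proof.* Unit cubes contain boundedly many points of a given lattice, so all the sums converge absolutely, and locally uniformly in $z$. When $s=q$, assertion (i) follows by applying Poisson summation to both sides. Otherwise, choose a lattice $L'$ spanning $\mathcal V^\perp$, apply that case to $L+NL'$, and let the integer $N$ tend to infinity.

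The upper bound in (ii) is a case of (i). For the lower bound use $\gamma(z+x)+\gamma(z-x)\ge2\gamma(z)\gamma(x)$.

For (iii), let $A$ be the operator on $\mathcal V$ with quadratic form $\sum_iu_ix_i^2$. Because $A^{-1}\ge I$, Poisson summation bounds the sum by $\gamma(L)(\det A)^{-1/2}$. If $b_1,\dots,b_s$ are orthonormal eigenvectors of $A$, the arithmetic–geometric mean inequality gives
$$\det A=\prod\nolimits_j\sum\nolimits_iu_ib_{ji}^2\ge\prod\nolimits_{j,i}u_i^{b_{ji}^2}=\prod\nolimits_iu_i^{w_i}.\qquad∎$$

To handle heavy tails we use a mixture of Gaussians. If $U=\min(1,E/4)$, with $E$ a standard exponential, then
$$\frac1{1+x^2}\le\frac1{1+x^2/8}\le\mathbb Pe^{-Ux^2/2}\qquad\text{and}\qquad\mathbb PU^{-1/2}<\infty.\tag{5}$$

## 3. Heuristics and an outline of the proof of (3)

Attach a subscript $i$ to the $a,\ell,f,r$ belonging to $\lambda_i$. By (4) and Lemma 1, the log density of $\mathbb Q$ with respect to $\mathbb G$ is roughly a constant plus
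$$\tfrac16\sum\nolimits_ia_ix_i^3-\langle\ell,x\rangle .$$
Under the continuous normal on $\mathcal V$, the cubic term has mean zero. By the Poincaré inequality its variance is $O(\sum_iw_i/\lambda_i)$. The linear term has variance $|\Pi\ell|^2$. We might therefore hope for an error of order $\kappa$, where
$$\kappa^2:=\sum\nolimits_iw_i/\lambda_i+|\Pi\ell|^2\le\tfrac54\eta .\tag{6}$$

Under $\mathbb G$ that argument is unavailable, because the lattice may be coarse and the coordinates strongly dependent. Bounding the cubic terms by their absolute values can lose a factor $\sqrt s$. We recover the cancellation from the Fourier transform. An odd perturbation of $\gamma$ has a purely imaginary transform, so it changes the modulus of $\hat\gamma$ only to second order.

**Lemma 3.** *Suppose $\alpha_i^2+\beta_i^2\le\delta_i$ and*
$$0\le g_i(x)\le\gamma(x)(1+\beta_ix+\alpha_ix^3)+\delta_i/(1+x^2).$$
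*Then $\sum_{x\in z+L}\prod_ig_i(x_i)\le\gamma(L)\prod_i(1+C\delta_i)$ for every $z\in\mathbb R^q$.*

*Proof.* Replace $g_i$ by its upper bound, whose transform is
$$\sqrt{2\pi}\,\gamma(\omega)\bigl(1+\mathrm iP_i(\omega)\bigr)+\pi\delta_ie^{-|\omega|},\qquad P_i(\omega)=\beta_i\omega+\alpha_i(3\omega-\omega^3).$$
We have $|1+\mathrm iP_i|\le1+P_i^2/2$ and $\gamma(\omega)P_i(\omega)^2\le C\delta_ie^{-|\omega|}$. Hence Lemma 2(i) applies with $\bar g_i(x)=\gamma(x)+C\delta_i/(1+x^2)$. Expand $\prod_i\bar g_i$, and bound the lattice sum of each term by (5) and Lemma 2(iii), using $w_i\le1$. ∎

Lemma 3 charges every cell in full. To get bounds that depend on $s$ rather than $q$, we need to charge each cell in proportion to its leverage. The following inequality is proved in Section 7.

**Lemma 4.** *For each $K\ge1$ there are constants $c_K\in(0,1)$ and $C_K$ with the following property. Suppose $|\alpha_i|,|\beta_i|\le\tau_i\le c_K$, and*

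(a) *$0\le g_i(x)\le Ke^{-|x|/K}$ for all $x$;*

(b) *$g_i(x)\le\gamma(x)\exp\bigl(\beta_ix+\alpha_ix^3+K\tau_i^2(x^2+x^4)\bigr)$ when $\tau_i|x|^3\le1$.*

*Then, for every $z\in\mathcal V$,*
$$\sum\nolimits_{x\in z+L}\prod\nolimits_ig_i(x_i)\le\gamma(L)\exp\Bigl(C_K\sum\nolimits_i(w_i\tau_i^2+\beta_i^2)\Bigr).$$

We will apply the Lemma to large positive and negative multiples of a truncated log density. Restricting to a set of Gaussian mass $e^{-p}\gamma(L)$ costs only a factor $e^p$ in an exponential moment. The log density will therefore be small on average over every such set, which gives (3).

## 4. Approximation theory for conditioned Poisson distributions

Return to the setting of Section 1, with $\kappa$ as in (6).

**Theorem 5.** *Let $B\subseteq\mathcal X$ be nonempty, and let $p\ge1+d^2/2+\log(1/\mathbb GB)$. If*
$$\epsilon:=\kappa\sqrt p+\sqrt{p^3/\lambda_*}\le c,$$
*then*

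(i) $\displaystyle\mathbb P\{X\in B\}=(1+O(\epsilon))\,\gamma(B)\prod\nolimits_i\frac{\lambda_i^{\lambda_i}e^{-\lambda_i}}{\Gamma(\lambda_i+1)}$;

(ii) $\mathbb QB=(1+O(\epsilon))\,\mathbb GB$.

We reach the proof through two lemmas, both under the assumptions of the Theorem. Write $f(x)=\prod_if_i(x_i)$ and $R(x)=\sum_ir_i(x_i)$, allowing the value $-\infty$, so that $f=\gamma e^R$. By Lemma 2(ii),
$$\gamma(B)\ge e^{-p}\gamma(L).\tag{7}$$

**Lemma 6.** *Let $g=\prod_ig_i$ denote either $\gamma$ or $f$, and suppose $g(B)\ge\frac12e^{-p}\gamma(L)$. If $\mu$ is the probability on $B$ with weights proportional to $g$, then $\mu\min(1,|R|)\le C\epsilon$.*

*Proof.* We choose a small absolute constant $b\le1/2$, then a smaller one $\zeta$, and we assume $\epsilon\le\zeta$. Put $t=\zeta p/\epsilon\ge1$ and $\tau_i=ta_i$. Then
$$\tau_i\le\zeta/\sqrt p\qquad\text{and}\qquad\sum\nolimits_iw_i\tau_i^2\le\zeta^2p.$$
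Let $A_i=\{x\in\mathbb R:\tau_i|x|\le b\}$. For small $\zeta$ this set contains $\{\tau_i|x|^3\le1\}$. On $A_i$, Lemma 1(i) gives
$$2t|r_i(x)|\le C(b+\zeta)x^2\le x^2/4 .$$
Define $r_i'=r_i\mathbf 1_{A_i}$ and $r_i''=\min(1,|r_i|)\mathbf 1_{A_i^c}$. With $R'=\sum_ir_i'(x_i)$ we have
$$\min(1,|R|)\le|R'|+\sum\nolimits_ir_i''(x_i).$$

Consider the functions $g_i\exp(\pm tr_i')$. On $A_i$ they have the form $\gamma\exp(t'r_i)$ with $|t'|\le2t$, and elsewhere they equal $g_i$. By Lemma 1 they satisfy the conditions of Lemma 4, with $\beta_i=0$ and an absolute $K$ that does not depend on $\zeta$. For small $\zeta$, the sum of their product over $\mathcal X$ is therefore at most $e^p\gamma(L)$. Thus $\mu e^{t|R'|}\le4e^{2p}$, and Jensen's inequality gives
$$\mu|R'|\le4p/t\le C\epsilon .$$

Off $A_i$ we have $|x|>T_i:=b/\tau_i$, where $T_i\le1/a_i$ and, for small $\zeta$, $T_i^2\ge24p$. Hence
$$\min(x^2,|x|/a_i)\ge T_i|x|\ge(T_i^2+|x|)/2,$$
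so that $g_i(x)\le e^{-2p-|x|/12}$ there. Also $r_i''(x)\le Ca_i|x|^3\le C\epsilon|x|^3$. This follows from Lemma 1(i) when $|a_ix|\le1/2$, and from $r_i''\le1$ otherwise.

The functions $g_i\cdot(1+e^{2p}r_i''/\epsilon)$ therefore also satisfy the conditions of Lemma 4, with the same $\tau_i$ and with $K$ again independent of $\zeta$. Consequently
$$\frac{e^{2p}}\epsilon\,\mu\sum\nolimits_ir_i''\le\mu\prod\nolimits_i\bigl(1+e^{2p}r_i''/\epsilon\bigr)\le2e^{2p}.\qquad∎$$

The next lemma takes care of the linear term in (4).

**Lemma 7.** *If $|v|^2\le p$ then $\sum_{x\in\mathcal X}f(x)e^{\langle v,x\rangle}\le e^{Cp}\gamma(L)$.*

*Proof.* We have $a_i|v_i|\le\epsilon\le1/12$, so $|v_ix|\le3v_i^2+\frac1{12}\min(x^2,|x|/a_i)$. Lemma 1(ii) then gives
$$f_i(x)e^{v_ix}\le\exp\bigl(3v_i^2+(1-|x|)/12\bigr).$$
Fix a large absolute $K$. If $|v_i|\le c_K$, the function $f_i(x)e^{v_ix}$ satisfies the conditions of Lemma 4 with $\alpha_i=a_i/6$, $\beta_i=v_i$ and $\tau_i=\max(a_i,|v_i|)$.

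If $|v_i|>c_K$, the function $f_i(x)\exp(v_ix-Cv_i^2)$ satisfies them with $\alpha_i=\beta_i=0$ and $\tau_i=c_K$, provided $C$ is large enough. Indeed, (b) then concerns only a fixed bounded interval.

In all, $\sum_i(w_i\tau_i^2+\beta_i^2)\le\kappa^2+2|v|^2\le3p$, and the extracted factors contribute at most $e^{Cp}$. ∎

*Proof of Theorem 5.* Write $\mu_\gamma$ and $\mu_f$ for the two probabilities in Lemma 6. Note that $e^{\pm R}\ge1-\min(1,|R|)$. By (7) and that Lemma,
$$f(B)/\gamma(B)=\mu_\gamma e^R\ge1-C\epsilon\ge1/2 .$$
The Lemma now applies to $f$ as well, giving
$$\gamma(B)/f(B)\ge\mu_fe^{-R}\ge1-C\epsilon .$$
Thus $f(B)=(1+O(\epsilon))\gamma(B)$.

On $\mathcal X$ we have $\langle\ell,x\rangle=\langle\Pi\ell,x\rangle$. If $\Pi\ell\ne0$, apply Lemma 7 with $v=\pm\sqrt p\,\Pi\ell/|\Pi\ell|$. Because $|\Pi\ell|\le\sqrt p$, Jensen's inequality gives
$$\mu_fe^{\pm\langle\ell,x\rangle}\le\exp(C\sqrt p\,|\Pi\ell|)\le e^{C\epsilon}.$$
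The product of these two expectations is at least one, so each equals $1+O(\epsilon)$. Assertion (i) follows from (4). For (ii), divide by the same formula with $\mathcal X$ in place of $B$. ∎

*Remark.* The proof used no property of the vector $\ell$. Suppose the $Y_i$ have other means $\lambda_i^\circ$, with $\lambda$ serving only as the centre and scale of the approximation. Then (ii) holds with $\ell_i=\sqrt{\lambda_i}(\Psi(\lambda_i+1)-\log\lambda_i^\circ)$. If $\lambda$ maximizes $\prod_i(\lambda_i^\circ)^{y_i}/\Gamma(y_i+1)$ over the positive real solutions of the constraints, then $\Pi\ell=0$. With that centre, $\kappa^2\le s/\lambda_*$ whatever the number of cells.

**Corollary 8.** $\|\mathbb Q-\mathbb G\|_{TV}\le C\bigl((1+d)\kappa+(1+d)^3\lambda_*^{-1/2}\bigr)$.

*Proof.* Take $p=2+d^2/2$. If $\epsilon>c$ the bound is trivial. Otherwise apply the Theorem to whichever of an event and its complement has $\mathbb G$-probability at least $1/2$. ∎

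Inequality (3) follows from the Theorem and (6). For integer means $d=0$, so the Corollary gives the upper bound in (1). In the setting of (2), $\ell$ is a constant vector and is orthogonal to $\mathcal V$. Then $\kappa^2=s/m$, which gives the upper bound in (2).

We recover the continuous limit when the lattice is fine. Let $\Delta$ be the largest distance from a point of $\mathcal V$ to $L$. Rounding the coefficients of a point to integers, independently and without bias, shows that $\Delta^2\le\frac14\sum_j|D^{-1}V_j|^2$.

**Corollary 9.** *Let $Z$ be standard normal on $\mathcal V$, and let $[Z]$ be the nearest point of $\mathcal X$. The total variation distance between $\mathbb Q$ and the distribution of $[Z]$ is at most $C(\kappa+\lambda_*^{-1/2}+\Delta^2)$. Moreover,*
$$\sup\nolimits_t\bigl|\mathbb Q\{|X|^2\le t\}-\mathbb P\{\chi^2_s\le t\}\bigr|\le C(\kappa+\lambda_*^{-1/2}+\Delta).$$

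*Proof.* We may assume $\Delta\le1$, and then $d\le1$. The Voronoi cell of $L$ is symmetric and lies in the ball of radius $\Delta$. Write its volume as $(2\pi)^{s/2}M$. By symmetry,
$$\mathbb P\{[Z]=x\}\ge Me^{-\Delta^2/2}\gamma(x).$$
Integrating $\gamma(z+L)\le\gamma(L)$ over the cell gives $M\gamma(L)\ge1$. Lemma 2(ii) also gives $\gamma(\mathcal X)\ge e^{-\Delta^2/2}\gamma(L)$. Hence $\mathbb P\{[Z]=x\}\ge e^{-\Delta^2}\mathbb G\{x\}$, and the first assertion follows from Corollary 8.

For the second, note that $|[Z]-Z|\le\Delta$ and that the density of $|Z|$ is bounded by an absolute constant. ∎

For a two-way table with fixed margins, take the $V_j$ to be the contrasts on adjacent $2\times2$ subtables. Then $\Delta^2\le\eta$, so both distances are $O(\sqrt\eta)$.

## 5. Lower bounds

**Proposition 10.** *Suppose the means are integers, $p\ge C$, and $\epsilon:=\sqrt{p\eta}+\sqrt{p^3/\lambda_*}\le c$. Then there are a line $\mathcal L$ and an event $B$ with $\mathbb GB\ge e^{-p}$ and $|\mathbb QB/\mathbb GB-1|\ge c\epsilon$.*

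*Proof.* Let $\mathcal L$ be spanned by the indicator of a set $I$ of cells. Index its points by the integer $z$ for which $Y=\lambda+z\mathbf 1_I$. Then $\mathbb G\{z\}\propto\exp(-\eta_Iz^2/2)$, where $\eta_I=\sum_{i\in I}1/\lambda_i$. For $1\le z\le\lambda_*/2$,
$$S(z):=\log\frac{\mathbb Q\{-z\}}{\mathbb Q\{z\}}=\sum_{i\in I}\Bigl(\log(1+z/\lambda_i)+\sum_{j=1}^{z-1}\log(1-j^2/\lambda_i^2)\Bigr).$$
For $1/4\le t\le\sqrt p/4$ let $B=\{z:t\le z\sqrt{\eta_I}\le2t\}$. Because $\eta_I$ is small,
$$\mathbb GB=\mathbb G(-B)\ge ce^{-2t^2}\ge e^{-p}.$$
If $S$ has constant sign on $B$ and $|S|\ge\delta$ there, with $\delta\le1$, then the relative error for $B$ or for $-B$ is at least $\tanh(\delta/2)\ge\delta/3$.

First let $I$ contain all cells. Put $N=\eta\lambda_*\ge1$ and $t=\frac14\sqrt{\min(p,N)}$. On $B$ we have $z^2\le\lambda_*/4$, so
$$S(z)\ge\tfrac12z\eta-\tfrac23z^3\eta/\lambda_*\ge\tfrac13z\eta\ge c\sqrt{\eta\min(p,N)}.$$

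Next let $I$ be a single cell with mean $\lambda_*$, and put $t=\sqrt p/4$. Because $p$ is large, on $B$ we have
$$S(z)\le z/\lambda_*-(z-1)^3/(3\lambda_*^2)\le-c\sqrt{p^3/\lambda_*}.$$
If $p\ge N$ then $p\eta\le p^3/\lambda_*$. In every case, therefore, one of the two examples has error at least $c\epsilon$. ∎

*Lower bound in (1).* When $\eta$ is small, use the Proposition with $p$ constant. When $\eta\ge c$, let $I$ contain all cells. Then $\mathbb Q\{0\}=\mathbb Q\{-1\}$, whereas
$$\mathbb G\{0\}-\mathbb G\{-1\}=(1-e^{-\eta/2})\,\mathbb G\{0\}\ge c .$$

*Lower bound in (2).* Take $s$ disjoint triples of cells, each constrained to have the form $(m,m,m)+z(1,1,-2)$. The triples are independent under both $\mathbb Q$ and $\mathbb G$.

For one triple and large $m$, Lemma 1(i) shows that the log density equals a constant plus $-z^3/m^2+O(1/m)$ on $\sqrt m\le|z|\le2\sqrt m$. Comparing the positive and negative halves of this range gives an event whose two probabilities differ by at least $c/\sqrt m$. For bounded $m$, the event that some count is negative has the same property.

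Now count the triples in which the event occurs. Two binomial distributions with $s$ trials, whose success probabilities differ by $\delta$, are at total variation distance at least $c\min(1,\delta\sqrt s)$. The bound follows.

## 6. The extreme tails

Let $h(u)=(1+u)\log(1+u)-u$. The deviance is $G^2=2\sum_i\lambda_ih(Y_i/\lambda_i-1)$, with $G\ge0$. Write $G_0$ for the smallest value of $G$ among nonnegative integer points of $\lambda+\mathcal L$. It is zero when the means are integers. Define $\eta^*=\sum_i\log^2(e\lambda_i)/\lambda_i$.

**Theorem 11.** *In the setting of Section 1, with all $\lambda_i\ge1$:*

(i) *For $0\le\theta<1$,*
$$\mathbb Qe^{\theta G^2/2}\le(1-\theta)^{-s/2}\exp\left(\tfrac12(G_0+C\sqrt\eta)^2+C\min\Bigl\{\frac\eta{(1-\theta)^{3/2}},\frac{\eta^*}{1-\theta}\Bigr\}\right).$$

(ii) *For $t\ge0$,*
$$\mathbb Q\Bigl\{G\ge\sqrt s+\sqrt{G_0^2+t^2}+C\sqrt{\eta^*}\Bigr\}\le e^{-t^2/2}.$$

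We compare the numerator and denominator of the conditional expectation with the same Gaussian sum. Let $\varphi_v$ be the $N(0,v)$ density, put $\Lambda=\mathbb Z^q\cap\mathcal L$, and define
$$T(v)=\sum\nolimits_{z\in\Lambda}\prod\nolimits_i\varphi_{v_i}(z_i).$$

**Lemma 12.** *Put $\nu_i=(1-\theta)\lambda_i$ and $\delta_i=1/\nu_i+\sqrt{\lambda_i}\,e^{-c\nu_i}$. Then*
$$\mathbb P\bigl(e^{\theta G^2/2}\,\mathbf 1\{Y\in\lambda+\mathcal L\}\bigr)\le(1-\theta)^{-s/2}\,T(\lambda)\prod\nolimits_i(1+C\delta_i).$$

*Proof.* Consider one cell and drop its subscript. For an integer $y$ put $u=y/\lambda-1$ and $x=u\sqrt\nu$. Define
$$g(x)=\sqrt{2\pi\lambda}\;\mathbb P\{W=y\}\,e^{\theta\lambda h(u)}$$
when $y\ge0$, and let $g$ vanish at all other real $x$. By Stirling's formula,
$$g(x)\le e^{-\nu h(u)}\min\bigl((1+u)^{-1/2},\sqrt{2\pi\lambda}\bigr).$$
With $H(x)=(x^3-3x)/(6\sqrt\nu)$, we claim that
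$$g(x)\le\gamma(x)(1+H(x))+C\delta/(1+x^2).\tag{8}$$

If $1+|x|^3\le\sqrt\nu/2$ then $|u|\le1/2$, and
$$-\nu h(u)-\tfrac12\log(1+u)=-x^2/2+H(x)+O((x^2+x^4)/\nu).$$
The last two terms are bounded, so exponentiating gives (8).

Otherwise $1\le4(1+|x|^3)^2/\nu$, which implies $\gamma|1+H|\le C/(\nu(1+x^2))$. It remains to show that $(1+x^2)g(x)\le C\delta$.

For $u\ge-1/2$ we have $g(x)\le2\exp(-c\min(x^2,|x|\sqrt\nu))$. If $\nu\le1$ this gives $(1+x^2)g(x)\le C/\nu$ directly. If $\nu>1$ it does so after multiplication by $4(1+|x|^3)^2/\nu$. For $-1\le u<-1/2$ we have
$$(1+x^2)g(x)\le(1+\nu)\sqrt{2\pi\lambda}\,e^{-\nu h(-1/2)}\le C\delta .$$
This proves (8).

Apply Lemma 3 to the lattice $\sqrt{1-\theta}\,L$. By Lemma 2(iii), its Gaussian sum is at most $(1-\theta)^{-s/2}\gamma(L)$. Finally, $T(\lambda)=\gamma(L)\prod_i(2\pi\lambda_i)^{-1/2}$. ∎

**Lemma 13.** $\mathbb P\{Y\in\lambda+\mathcal L\}\ge T(\lambda)\exp\bigl(-\tfrac12(G_0+C\sqrt\eta)^2\bigr)$.

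*Proof.* Let $y$ attain $G_0$. Write $G_i^2$ for the contribution of cell $i$ to $G_0^2$, with $G_i\ge0$, and put $v_i=y_i+\frac12$. Stirling's formula gives $\mathbb P\{Y_i=y_i\}\ge(2\pi v_i)^{-1/2}e^{-G_i^2/2}$. For integers $|z|\le v_i/2$,
$$\frac{\sqrt{\mathbb P\{Y_i=y_i+z\}\,\mathbb P\{Y_i=y_i-z\}}}{\mathbb P\{Y_i=y_i\}}=\exp\Bigl(-\sum_{j=1}^{|z|}\operatorname{artanh}\frac{j-1/2}{v_i}\Bigr)\ge\exp\Bigl(-\frac{z^2}{2v_i}-\frac{z^4}{v_i^3}\Bigr).$$

Fix a symmetric random variable $\xi$, with finite variance, whose characteristic function $F$ is smooth, nonnegative and zero outside $[-\frac12,\frac12]$. The normalized self-convolution of a smooth even bump provides such an $F$. Put $g_i(z)=\varphi_{v_i}(z)F(z/v_i)$. Pairing $y+z$ with $y-z$ gives
$$\mathbb P\{Y\in\lambda+\mathcal L\}\ge e^{-G_0^2/2}\sum\nolimits_{z\in\Lambda}\prod\nolimits_ig_i(z_i)e^{-z_i^4/v_i^3}.\tag{9}$$

By Jensen's inequality,
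$$\hat g_i(\omega)=\mathbb P\exp\bigl(-v_i(\omega+\xi/v_i)^2/2\bigr)\ge e^{-C/v_i}\hat\varphi_{v_i}(\omega).$$
Lemma 2(i) therefore gives $S:=\sum_\Lambda\prod_ig_i(z_i)\ge T(v)\exp(-C\sum_i1/v_i)$.

We also have $z^4g_j(z)\le Cv_j^2\varphi_{4v_j}(z)$ and $\hat\varphi_{4v_j}\le C\hat g_j$. The same Lemma then gives $\sum_\Lambda z_j^4\prod_ig_i(z_i)\le Cv_j^2S$. By Jensen's inequality again, the sum in (9) is at least $T(v)\exp(-C\sum_i1/v_i)$.

It remains to replace $v$ by $\lambda$. By Lemma 2(i), $T(v)$ decreases in each $v_i$, while $\sqrt{v_i}\,T(v)$ plainly increases. Thus
$$T(\lambda)\le T(v)\prod\nolimits_i\max(1,\sqrt{v_i/\lambda_i}).$$
The inequality $h(u)\ge(\sqrt{1+u}-1)^2$ gives $|\sqrt{y_i}-\sqrt{\lambda_i}|\le G_i$. Consequently
$$\log\sqrt{v_i/\lambda_i}\le G_i/\sqrt{\lambda_i}+1/\lambda_i\qquad\text{and}\qquad1/v_i\le4G_i/\sqrt{\lambda_i}+4/\lambda_i .$$
For the second bound, treat $y_i\ge\lambda_i/4$ and $y_i<\lambda_i/4$ separately. To finish, use $\sum_iG_i/\sqrt{\lambda_i}\le G_0\sqrt\eta$. ∎

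*Proof of Theorem 11.* Divide the bound in Lemma 12 by that in Lemma 13. Because $\sqrt\nu e^{-c\nu}\le C/\nu$, we have $\delta_i\le C(1-\theta)^{-3/2}/\lambda_i$. This gives the first entry of the minimum in (i).

If $c\nu_i\ge\log(e\lambda_i)$ then $\delta_i\le C/\nu_i$. Otherwise
$$\log(1+C\delta_i)\le C/\nu_i+C\log(e\lambda_i)\le C\log^2(e\lambda_i)/\nu_i .$$
This gives the second entry.

For (ii), put $A=2C\eta^*$, $M=G_0+C\sqrt\eta$ and $S=\sqrt{s+A}$, with $C$ from (i). For $y\ge S$ choose $1-\theta=S/y$. Markov's inequality and the bound $\log(y/S)\le y/S-1$ give
$$2\log\mathbb Q\{G\ge y\}\le-(y-S)^2+A+M^2 .$$
Take $y=S+\sqrt{A+M^2+t^2}$, and note that $\eta\le\eta^*$. ∎

The logarithms in $\eta^*$ cannot be removed from (ii). Let $q\ge2$ cells have a common integer mean $m$, and constrain the counts to be equal, so that $s=1$ and $G_0=0$. The conditioning event has probability at most $(2\pi m)^{-(q-1)/2}$. Hence $\mathbb Q\{Y=0\}\ge e^{-t^2/2}$, where $t^2=2qm-(q-1)\log(2\pi m)$. At $Y=0$, however, $G=\sqrt{2qm}\ge t+c\sqrt{\eta^*}$.

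Finally, consider the tables of HPT. They are $k\times k$, with $k\ge3$, integer margins $n/k$ and means $n/k^2$, so that $\eta=k^4/n$. The inequality of their Section 5, whose proof includes one numerical check, gives $G^2\ge2\rho_k|X|^2$ for these tables, where $\rho_k=\log(k-1)/(k-1)$. A circulant table with entries within one of $n/k^2$ shows that $G_0^2\le2\eta$. For $0\le J<\rho_k$ and all $n\ge k^2$, Theorem 11 therefore gives
$$\mathbb Qe^{J|X|^2}\le(1-J/\rho_k)^{-(k-1)^2/2}\exp\bigl(C(1-J/\rho_k)^{-3/2}k^4/n\bigr).$$
Boundedness of the left side for fixed $k$ is the estimate to which HPT reduced the Achlioptas–Naor calculation.

## 7. Proof of Lemma 4

We use the following case of Corollary 1.5 of Marcus, Spielman and Srivastava (2015).

*Let $n$ be a positive integer. Suppose a positive definite quadratic form $Q$ is a finite sum of squares of linear forms, each square being at most $Q/n$. Then the squares can be divided into $n$ groups, each with sum at most $4Q/n$.*

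In this Section, constants may depend on $K$. Coordinates with $w_i=0$ vanish on $\mathcal V$, and $g_i(0)\le1$, so we may discard them.

**Step 1: thinning the coordinates.** For $j\ge0$ let $S_j=\{i:4^{-j-1}<w_i\le4^{-j}\}$, and put $n_i=2^j$ for $i\in S_j$. On $\mathcal V$ define
$$Q_j(x)=\sum\nolimits_{i\in S_j}x_i^2+2^{-j}|x|^2 .$$
For $i\in S_j$ we have $x_i^2\le4^{-j}|x|^2\le2^{-j}Q_j(x)$. The last term of $Q_j$ can be written as a sum of arbitrarily small squares. We may therefore divide $S_j$ into $2^j$ groups, some possibly empty, on each of which $\sum x_i^2\le4\cdot2^{-j}Q_j(x)$.

For each $j$ choose one group uniformly at random. Put $N_i=n_i$ if $i$ belongs to a chosen group, and $N_i=0$ otherwise. Then, for all $x\in\mathcal V$,
$$\mathbb PN_i=1,\qquad n_i^{-2}\le4w_i,\qquad\sum\nolimits_iN_ix_i^2\le4\sum\nolimits_jQ_j(x)\le12|x|^2 .\tag{10}$$

**Step 2: a truncated cubic.** Put $\phi_i(x)=\alpha_ix^3\mathbf 1\{\tau_i|x|^3\le1\}$, so that $|\phi_i(x)|\le\tau_i^{2/3}x^2$. We claim that
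$$\sum_{x\in z+L}\gamma(x)\exp\Bigl(\langle\beta,x\rangle+\sum_i\phi_i(x_i)\Bigr)\le\gamma(L)\exp\Bigl(|\beta|^2+C\sum_iw_i\tau_i^2\Bigr).\tag{11}$$

Let $\Sigma(N)$ denote the left side with $N_i\phi_i$ in place of $\phi_i$. Fix $N$, and put $\xi_i=(N_i/24)^{1/2}x_i$. By (10) there is a linear map $A$ for which $x\mapsto(x/\sqrt2,\xi,Ax)$ is an isometry on $\mathcal V$. Completing a square, we can write the summand of $\Sigma(N)$ as
$$e^{|\beta|^2}\,\gamma\bigl(x/\sqrt2-\sqrt2\beta\bigr)\,\gamma(Ax)\prod\nolimits_i\gamma(\xi_i)e^{N_i\phi_i(x_i)} .$$

Suppose $N_i>0$. Put $\alpha_i'=24^{3/2}\alpha_i/\sqrt{n_i}$ and $\tau_i'=24^{3/2}\tau_i/\sqrt{n_i}$. Then $N_i\phi_i(x_i)=\alpha_i'\xi_i^3$ whenever $\tau_i'|\xi_i|^3\le1$. If $c_K$ is small enough, we also have $|N_i\phi_i(x_i)|\le\xi_i^2/4$ everywhere. Considering the cases $\tau_i'|\xi_i|^3\le1$ and $\tau_i'|\xi_i|^3>1$ separately gives
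$$e^{N_i\phi_i(x_i)}\le1+\alpha_i'\xi_i^3+2(\tau_i')^2\xi_i^6e^{\xi_i^2/4}.$$

Lemma 3 now applies to a translate of the isometric image of $L$, with $\delta_i=C\tau_i^2/n_i$ for these coordinates and no perturbation of the others. It gives
$$\log\Sigma(N)\le\log\gamma(L)+|\beta|^2+C\sum\nolimits_i\mathbf 1\{N_i>0\}\,\tau_i^2/n_i .$$
The function $\log\Sigma$ is convex in $N$, and $\mathbb P\{N_i>0\}=1/n_i$. Taking expectations and using (10) proves (11).

**Step 3: the remainder and the tails.** Put $\bar g_i(x)=\gamma(x)\exp(\beta_ix+\phi_i(x))$. Because $\beta_ix\le2\beta_i^2+x^2/8$ and $\phi_i(x)\le x^2/8$,
$$\bar g_i(x)\le e^{2\beta_i^2}e^{-x^2/4}\le e^{2\beta_i^2}/(1+x^2/4).$$
When $\tau_i|x|^3\le1$, condition (b) gives $g_i-\bar g_i\le C\tau_i^2(x^2+x^4)e^{-x^2/4}$. Elsewhere, condition (a) gives $g_i\le K\tau_i^2x^6e^{-|x|/K}$. In both cases
$$g_i(x)\le\bar g_i(x)+\delta_i\Bigl(\frac1{1+x^2/8}-\frac1{1+x^2/4}\Bigr),\qquad\delta_i:=C\tau_i^2 .$$
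For small $c_K$ we have $\delta_i\le1$. Together with (5), the last two displays imply
$$g_i(x)\le e^{2\beta_i^2}\Bigl((1-\delta_i)\,\bar g_i(x)+\delta_i\,\mathbb Pe^{-Ux^2/2}\Bigr).$$

Form a random set $I$ by including each $i$ independently with probability $\delta_i$. For $i\in I$ let $u_i$ be an independent copy of $U$, and for $i\notin I$ put $u_i=1$. The sum in the Lemma is at most $e^{2|\beta|^2}$ times the expectation of
$$\sum_{x\in z+L}\exp\Bigl(-\tfrac12\sum_iu_ix_i^2+\sum_{i\notin I}\bigl(\beta_ix_i+\phi_i(x_i)\bigr)\Bigr).\tag{12}$$

Rescale coordinate $i$ by $\sqrt{u_i}$. The rescaled lattice has leverages
$$w_i'=\sup\Bigl\{u_ix_i^2\Big/\sum\nolimits_ju_jx_j^2:0\ne x\in\mathcal V\Bigr\}.$$
They sum to $s$, and $w_i'\ge w_i$ for $i\notin I$. Hence $\sum_{i\notin I}(w_i'-w_i)\le\sum_{i\in I}w_i$, and so
$$\sum\nolimits_{i\notin I}w_i'\tau_i^2\le\sum\nolimits_iw_i\tau_i^2+\sum\nolimits_{i\in I}w_i .$$
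Apply (11) to the rescaled lattice, with no perturbation of the coordinates in $I$, and then use Lemma 2(iii). The sum (12) is at most
$$\gamma(L)\exp\Bigl(|\beta|^2+C\sum\nolimits_iw_i\tau_i^2\Bigr)\prod\nolimits_{i\in I}\bigl(Cu_i^{-1/2}\bigr)^{w_i}.$$

Finally, $y^w\le1+wy$ for $y\ge0$ and $0\le w\le1$. The expectation of the last product is therefore at most
$$\prod\nolimits_i\bigl(1+C\delta_iw_i\,\mathbb PU^{-1/2}\bigr)\le\exp\Bigl(C\sum\nolimits_iw_i\tau_i^2\Bigr).$$
The Lemma follows. ∎
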